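# RAPID EQUILIBRIUM SELECTION ON NETWORKS WHEN EFFORT IS DIVISIBLE

Claude

*Autonomous unpublished manuscript*

This paper studies adaptive learning in minimum, median, and related coordination games with finely divisible effort, played on an arbitrary finite network. Players move toward best replies to their neighbors' efforts, subject to independent shocks of scale σ with bounded densities. The main result compares two populations whose best replies differ by a fixed margin. Whatever their initial beliefs, each player in the favored population overtakes her counterpart with high probability in order 1/σ periods, uniformly over networks of all sizes. For symmetric shocks that are normal or bounded, an equilibrium that is risk-dominant by a fixed margin is therefore approached in that time, to within order σ(log n)^{3/2} for all n players. In pairwise minimum games with heterogeneous, strongly convex costs, play approaches the potential maximizer with bounds independent of n, provided that the network is undirected, everyone has many partners, and all use the same learning rule with small shocks. With a coarse effort grid, waiting times can instead be exponential in n.

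KEYWORDS: Equilibrium selection, networks, strategic uncertainty, risk dominance, speed of learning.

## 1. INTRODUCTION

A THEORY OF LEARNING in coordination games should say which equilibrium emerges and how long that takes. The theory of stochastic stability (Kandori, Mailath, and Rob (1993), Young (1993)) answers the first question, and Peski (2010) shows that its preference for risk-dominant equilibria extends to general networks. Its answer to the second is less encouraging. Selection by rare mistakes is quick on some sparse networks (Ellison (1993)), but very slow on well-connected ones (Montanari and Saberi (2010)).

In the experiments of Van Huyck, Battalio, and Beil (1990, 1991), by contrast, large groups moved across several strict equilibria within a few periods. Crawford (1995) explained this by a mechanism that needs no rare event. If everyone adjusts toward an order statistic of the group's efforts, and beliefs are dispersed, then the statistic drifts, downward if it lies below the median and upward if it lies above. His analysis rests on a closed-form solution, which is available because statistically identical players all respond to the same number. He proposed allowing for observable differences among players as a direction for further work.

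When players have different neighbors or payoffs, it is not clear that the mechanism survives. An inclination toward high effort raises a player's best reply only by the gap between two order statistics of her neighbors' efforts. These gaps are endogenous and can be tiny. In a large network there are also exponentially many chains of players along which a low effort can be passed from one period to the next.

This paper shows that the mechanism works on every network, at a speed that no network can reduce below a fixed multiple of the scale σ of the shocks. There are three main conclusions.

First, incentives overcome history at a universal rate. Suppose that one population's best replies exceed another's by a margin γ, defined below. Even if the first starts at the lowest efforts and the second at the highest, each player in the first overtakes her counterpart with high probability in order 1/(γσ) periods (Proposition 2). Players may have different payoffs, adjustment speeds, and shock distributions. The shocks need only be independent with bounded densities. With full adjustment, the bound on the time is best possible up to a factor of e.

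Second, with symmetric shocks that are normal or bounded, the contrast between minimum and median games holds on every network. An equilibrium that is risk-dominant by a fixed margin is approached in order 1/σ periods, up to an error of order σ(log n)^{3/2}. It is the almost sure limit if the scales of the shocks decline and are square-summable but not summable (Proposition 5). In median games, shocks of the same kind, if small, leave play near a common starting point forever with high probability (Proposition 6).

Third, when some players lean toward high effort and others toward low, learning resolves the conflict by approximately maximizing the potential (Proposition 7). This result concerns pairwise minimum games with convex costs on undirected networks. It requires a common learning rule, small shocks, and many partners per player. Its bounds do not depend on the number of players.

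The closest results on speed are those of Kreindler and Young (2014) and Arieli, Babichenko, Peretz, and Young (2020). They bound, independently of the network, the time until a given share of the population adopts an innovation. Their players choose among a few discrete options, so their results neither contain nor follow from those here, where every belief shock can be arbitrarily small. Koh, Li, and Uzui (2025) relate selection to the rate at which dispersion vanishes, for a symmetric continuum of Bayesian players with normal signals. Steiner and Stewart (2008) obtain selection from learning across similar games. Monderer and Shapley (1996) noticed that potential maximization fits the minimum experiments, and Carlsson and Ganslandt (1998) and Anderson, Goeree, and Holt (2001) derived it from noisy equilibrium models.

The comparison of two shifted populations is in the spirit of Frankel and Pauzner's (2000) translation argument. Controlling many paths by an exponential moment is familiar from branching processes (Kingman (1975)). The new step is Proposition 1, which bounds the effect of small gaps with no loss from the size or shape of the network.

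Section 2 describes the games and Section 3 the learning process. Section 4 proves the overtaking result. Sections 5 and 6 identify the outcomes selected, and Section 7 considers discrete efforts.

## 2. COORDINATION GAMES ON NETWORKS

There are $n$ players, each choosing an effort in $[0,1]$. Player $i$ has a nonempty set $N_i$ of neighbors, and links may be directed. Her payoff is

$$u_i(x)=\int_0^{x_i} g_i\big(s,\{j\in N_i: x_j\ge s\}\big)\,ds, \tag{1}$$

where $g_i(s,S)$ is nonincreasing in $s$ and nondecreasing in $S$. The return to each unit of effort thus depends on which neighbors also supply it. Call $S\subseteq N_i$ *sufficient for $i$ at $s$* if $g_i(s,S)\ge0$. The integrand in (1) is nonincreasing, so her largest best reply is

$$f_i(x)=\sup\big\{s\in[0,1]:\{j\in N_i:x_j\ge s\}\text{ is sufficient for } i \text{ at } s\big\}, \tag{2}$$

with $\sup\emptyset=0$. Formula (2) defines a nondecreasing function on all of $\mathbb R^n$, which is unchanged if the $x_j$ are truncated to $[0,1]$. Only the $f_i$ enter the dynamics, so any game with the same best replies is covered. I allow $i\in N_i$, in which case the player ignores her own influence, as in Crawford (1995).

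There are three leading examples.

In an *order-statistic game*, $f_i$ is the $k_i$th smallest of the efforts of $i$'s $d_i$ neighbors. A set is sufficient when it has at least $d_i-k_i+1$ members. The large-group minimum and median experiments are cases in which every $N_i$ is the whole group.

In a *pairwise minimum game*,

$$u_i(x)=\sum_j w_{ij}\min\{x_i,x_j\}-C_i(x_i), \tag{3}$$

where $C_i$ is convex and continuously differentiable. Here and below, $(w_{ij})_j$ denotes a probability vector supported on $N_i$, with $w_i(S)=\sum_{j\in S}w_{ij}$ and $\bar w=\max_{i,j}w_{ij}$. In this game $g_i(s,S)=w_i(S)-C_i'(s)$.

Finally, take any binary-action supermodular game with a public state $s$, uniform on $[0,1]$, in which the gain $g_i(s,S)$ from acting is nonincreasing in $s$. If each player acts when $s$ is below her cutoff $x_i$, then (1) is her expected gain.

Call a game *homogeneous* if its sufficient sets do not depend on $s$, each $N_i$ is sufficient, and the empty set is not. Every common effort level is then an equilibrium, and $f_i$ is the truncation to $[0,1]$ of

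$$\phi_i(x)=\max_{S\text{ sufficient for }i}\ \min_{j\in S}x_j.$$

The function $\phi_i$ is nondecreasing and satisfies $\phi_i(x+a)=\phi_i(x)+a$ for scalars $a$. It is therefore nonexpansive in the maximum norm.

DEFINITION: A game $\Gamma$ *exceeds* a game $\Gamma'$ on the same network *by margin* $\gamma\in(0,1]$ if there are weights $w_{ij}$ with the following property. Whenever $S$ is sufficient for $i$ at $s$ in $\Gamma'$, $w_i(B)<\gamma$, and $l\in N_i$, the set $S\setminus(B\cup\{l\})$ is sufficient for $i$ at $s$ in $\Gamma$.

In words, a player in $\Gamma$ can spare one neighbor, together with any others of total weight less than $\gamma$. For order-statistic games this holds with equal weights if $k_i-k_i'\ge\gamma d_i$ for all $i$. It also results from a subsidy when payoffs satisfy

$$g_i(s,S\cup\{j\})-g_i(s,S)\le w_{ij}\quad\text{for all } i,j,s,S, \tag{4}$$

as they do in (3). In that case, adding $\gamma+\bar w$ to every $g_i$ produces a game that exceeds the original by margin $\gamma$.

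The *dual* of a homogeneous game exchanges the roles of high and low effort. In the dual, $S$ is sufficient if and only if $N_i\setminus S$ is not sufficient in the original game, so that $\phi_i^*(x)=-\phi_i(-x)$. Say that *high effort is risk-dominant by margin $\gamma$* if the game exceeds its dual by that margin, and that low effort is if the dual exceeds the game. This is a quantitative version of Peski's (2010) ordinal generalized risk dominance.

In an order-statistic game, high effort is risk-dominant by margin $\gamma$ if $2k_i-d_i-1\ge\gamma d_i$ for all $i$. Consider in particular (3) with equal weights and a constant marginal cost $c\in(0,1/2)$. Then
$$2k_i-d_i-1=d_i+1-2\lceil cd_i\rceil>d_i(1-2c)-1 .$$
This number is also at least 1 if $d_i$ is even or $d_i\ge1/(1-2c)$. Averaging the two bounds shows that the margin is at least $1/2-c$ on every network with such degrees. A player with any other degree best replies with the exact median, so her behavior does not reflect which effort is risk-dominant.

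## 3. A MODEL OF LEARNING WITH DIVISIBLE EFFORT

Player $i$'s beliefs at date $t$ are represented by a real number $x_{it}$. Her effort $\hat x_{it}$ is the truncation of $x_{it}$ to $[0,1]$. After each play she learns her best reply $y_{it}=f_i(\hat x_t)=f_i(x_t)$ and adjusts toward it:

$$x_{i0}=a_i+\sigma_0\xi_{i0},\qquad x_{it}=(1-b_{it})x_{i,t-1}+b_{it}y_{i,t-1}+\sigma_t\xi_{it}. \tag{5}$$

The $a_i\in[0,1]$, $b_{it}\in[\beta,1]$, and $\sigma_t>0$ are constants, with $\beta>0$. The shocks $\xi_{it}$ are independent and have densities bounded by $M$. These assumptions are maintained throughout. I write $\underline\sigma_t=\min_{s\le t}\sigma_s$.

Rule (5) is Crawford's, with a separate summary statistic for each player and without his random variation in the adjustment coefficients. His trend terms can be absorbed in the shocks, which need not be centered in Section 4.

From Section 5 on, I usually require *regular* shocks. This means that each is symmetric about zero, and that either all are standard normal or all lie in $[-1,1]$. I then use the following standard inequality. Let $F$ be a function of finitely many regular shocks. Suppose that either $|F(\xi)-F(\xi')|\le c\max_l|\xi_l-\xi_l'|$, or $|F(\xi)-F(\xi')|\le\sum_l c_l|\xi_l-\xi'_l|$ with $\sum_l c_l^2\le c^2$. Then

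$$E\,e^{F-EF}\le e^{c^2/2}. \tag{6}$$

For normal shocks, (6) is Gaussian concentration for Lipschitz functions. For bounded shocks, the two cases are Hoeffding's lemma and the bounded differences inequality. I also use the fact that if $m$ random variables each satisfy $Ee^{\theta X}\le e^{\theta^2c^2/2}$ for all $\theta$, then their expected maximum is at most $c\sqrt{2\log m}$. See Boucheron, Lugosi, and Massart (2013, Chapters 2, 5, and 6).

## 4. ANALYSIS

The method is to run two populations with the same shocks. The shocks cancel from the difference between their beliefs, but they still separate the players within each population. The first proposition shows that this separation erodes any lead held by the population with the lower best replies. For $\lambda>0$, let $\psi(u)=e^{\lambda u^+}-1$, where $u^+=\max\{u,0\}$. This function is convex and nondecreasing.

PROPOSITION 1: *Suppose that $\Gamma$ exceeds $\Gamma'$ by margin $\gamma$. Let $x=p+\zeta$ and $x'=p'+\zeta$, where $p$ and $p'$ are constant vectors and the $\zeta_j$ are independent with densities bounded by $m$. Let $D=p'-p$, $y=f_i(x)$, and $y'=f_i'(x')$. Then*

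$$E\big[e^{\lambda(y'-y)}1\{y'>y\}\big]\le\frac{m}{\gamma\lambda}\sum_j w_{ij}\,\psi(D_j). \tag{7}$$

*For homogeneous games, the same holds with $\phi_i,\phi_i'$ in place of $f_i,f_i'$.*

PROOF: With probability one the $x_j'$ are distinct. Suppose that they are, and that $y'>y$. All sets below are subsets of $N_i$. Choose $y<r<s<y'$ so that
$$\{j:x_j\ge r\}=\{j:x_j>y\}\quad\text{and}\quad\{j:x'_j\ge s\}=\{j:x_j'\ge y'\}\equiv S.$$
By (2), $S$ is sufficient at $s$ in $\Gamma'$. Also by (2), $\{j:x_j>y\}$ is not sufficient in $\Gamma$ at $r$, and hence not at $s$.

Let $B=\{j:x_j'>y'\text{ and }x_j\le y\}$. Let $l$ be the neighbor with $x_l'=y'$ if there is one, and any neighbor otherwise. Then $S\setminus(B\cup\{l\})\subseteq\{j:x_j>y\}$, so this set is not sufficient at $s$ in $\Gamma$. By the definition of the margin, $w_i(B)\ge\gamma$.

For $j\in B$ we have $x_j'-y'>0$ and
$$0<y'-y\le y'-x_j=D_j-(x_j'-y').$$
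Averaging over $B$ gives

$$e^{\lambda(y'-y)}1\{y'>y\}\le\frac1\gamma\sum_j w_{ij}\,e^{\lambda[D_j-(x_j'-y')]}\,1\{0<x_j'-y'<D_j\}. \tag{8}$$

Now let $y^{(j)}\ge y'$ be the value of $f_i'$ when $x_j'$ is replaced by $+\infty$. This replacement does not change the sets in (2) at levels up to $x_j'$. Hence $y^{(j)}=y'$ whenever $x_j'>y'$. The $j$th term of (8) is therefore at most the same expression with $y^{(j)}$ in place of $y'$. Because $y^{(j)}$ is independent of $\zeta_j$, the expectation of that expression is at most $w_{ij}$ times
$$m\int_0^{D_j^+}e^{\lambda(D_j-u)}\,du=\frac m\lambda\,\psi(D_j).$$
This proves (7). The functions $\phi_i$ and $\phi_i'$ are given by (2) with $s$ ranging over $\mathbb R$, and the argument for them is identical. *Q.E.D.*

The right side of (7) is an average over neighbors, so it does not grow with their number. This is why the main result contains no reference to the network.

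PROPOSITION 2: *Suppose that $\Gamma$ exceeds $\Gamma'$ by margin $\gamma$. Run (5) in both games with the same coefficients and shocks, from arbitrary initial vectors $a$ and $a'$. Then for every player $i$, date $t$, and $\rho\in(0,1)$,*

$$\Pr\{y_{it}<y_{it}'\}\le\exp\Big(\frac{M}{\rho\gamma\underline\sigma_t}\Big)\,\big[1-\beta(1-\rho)\big]^t. \tag{9}$$

*In particular,*

$$\Pr\{y_{it}<y_{it}'\}\le\exp\Big(\frac{2M}{\gamma\underline\sigma_t}-\frac{\beta t}{2}\Big). \tag{10}$$

PROOF: Fix $t$ and set $\lambda=M/(\rho\gamma\underline\sigma_t)$. Let $D_s=x_s'-x_s$ and $V_s=\max_jE\psi(D_{js})$. By (5), $D_0=a'-a$ and
$$D_{i,s+1}=(1-b_{i,s+1})D_{is}+b_{i,s+1}(y_{is}'-y_{is}).$$
Conditional on the shocks before any date $s\le t$, the vectors $x_s$ and $x_s'$ have the form required in Proposition 1, with $m=M/\underline\sigma_t$. Hence both $E\psi(y_{is}'-y_{is})$ and $\Pr\{y'_{is}>y_{is}\}$ are at most $\rho V_s$. The convexity of $\psi$ now gives

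$$V_{s+1}\le[1-\beta(1-\rho)]\,V_s. \tag{11}$$

Since $V_0\le e^\lambda$, (9) follows. Setting $\rho=1/2$ gives (10). *Q.E.D.*

With constant $\sigma$, overtaking thus takes at most about $4M/(\beta\gamma\sigma)$ periods for any given player. A further $(2/\beta)\log n$ periods suffice for all players at once.

When $\beta=1$, the choice $\rho=1/e$ in (9) improves the time to $eM/(\gamma\sigma)$. This is within a factor of $e$ of the best possible bound. To see this, take a single large group with shocks uniform on $[-1/2,1/2]$, so that $M=1$, and let the two games use the quantiles $(1\pm\gamma)/2$. As $n\to\infty$, the two statistics move toward each other by $\gamma\sigma/2$ each per period. Starting from 0 and 1, they need about $1/(\gamma\sigma)$ periods to meet.

Proposition 2 also limits the influence of history in games whose outcome cannot be computed. Add a subsidy $\tau$ to every $g_i$. Let $H_{it}(\tau)$ be the expected difference between the largest and smallest values of $y_{it}$ that can be produced by varying the initial vector $a$, holding the shocks fixed.

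PROPOSITION 3: *In any game that satisfies (4), for all $i$ and all $t\ge1$,*
$$\int_0^1H_{it}(\tau)\,d\tau\le\bar w+\frac{8M}{\beta\,t\,\underline\sigma_t}+e^{-\beta t/4}.$$

PROOF: Let $\gamma=8M/(\beta t\underline\sigma_t)$. The claim is trivial if $\gamma>1$. Rule (5) is monotone, so $H_{it}=\overline Y-\underline Y$, where $\overline Y(\tau)$ and $\underline Y(\tau)$ are the means of $y_{it}$ when all $a_j=1$ and when all $a_j=0$. By (4) and (10),
$$\overline Y(\tau)\le\underline Y(\tau+\gamma+\bar w)+e^{-\beta t/4}.$$
Since $0\le\underline Y\le1$, the integral of $\underline Y(\tau+\gamma+\bar w)-\underline Y(\tau)$ over $[0,1]$ is at most $\gamma+\bar w$. *Q.E.D.*

Thus if no single neighbor matters much and $t\underline\sigma_t\to\infty$, history can have a lasting effect on a player only for a small set of subsidies. The condition holds when the variances decline like $t^{-\alpha}$ with $\alpha<2$. This is the threshold that Koh, Li, and Uzui (2025) find in their symmetric Bayesian model. Crawford's point estimates of the exponent are below 2 in four of his five treatments.

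## 5. RISK DOMINANCE AND HISTORY DEPENDENCE

This section concerns homogeneous games. For an interval of dates $I=\{r+1,\dots,r+T\}$, define the *free process* by $v_r=0$ and
$$v_{is}=(1-b_{is})v_{i,s-1}+b_{is}\phi_i(v_{s-1})+\sigma_s\xi_{is}\qquad(s\in I).$$
It describes learning with no bounds on effort. The case $r=-1$ is allowed, since $v_{r+1}=\sigma_{r+1}\xi_{r+1}$ whatever the coefficients. Write $v^I=v_{r+T}$ and $\Sigma_I=\sum_{s\in I}\sigma_s^2$, and let
$$\kappa=\frac{\beta\gamma}{16M}.$$

The next result takes the place of Crawford's formulas for the mean and variance of the outcome. Its first part is the analog for networks of a bound of Chatterjee (2021, Theorem 1.1) for random surfaces on lattices.

PROPOSITION 4: *Suppose that the game is homogeneous and the shocks are regular. Then for all $i$ and $\theta$,*

$$E\exp\{\theta(v_i^I-Ev_i^I)\}\le\exp(\theta^2\Sigma_I/2). \tag{12}$$

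*If the game equals its dual, then $Ev_i^I=0$. If high effort is risk-dominant by margin $\gamma$, then*

$$Ev_i^I\ge2\kappa\,(T-1)\min_{s\in I}\sigma_s. \tag{13}$$

PROOF: Each step of the free process is nonexpansive in the maximum norm. Hence the expectation of $v_i^I$ given the shocks through date $s$ is $\sigma_s$-Lipschitz in the vector $\xi_s$ in that norm. Applying (6) to the successive martingale differences gives (12).

Let $v^*$ be the free process of the dual game, driven by the same shocks. Reversing the signs of the shocks turns $v^*$ into $-v$, so $Ev^*=-Ev$. This proves the second claim.

For the third, let $\lambda=2M/(\gamma\min_{s\in I}\sigma_s)$. For any $L>0$, the process $v^*+L$ obeys the same recursion as $v^*$, and it exceeds $v$ by exactly $L$ at date $r+1$. By the last sentence of Proposition 1, inequality (11) applies to this pair with $\rho=1/2$. Thus
$$E\psi(L+v_i^{*I}-v_i^I)\le e^{\lambda L}e^{-\beta(T-1)/2}.$$
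Use $\psi(u)\ge e^{\lambda u}-1$, divide by $e^{\lambda L}$, and let $L\to\infty$. Jensen's inequality then yields $2\lambda Ev_i^I\ge\beta(T-1)/2$, which is (13). *Q.E.D.*

The drift grows in proportion to $T$ and the fluctuations at most in proportion to $\sqrt T$. It remains to take account of the upper bound on effort.

PROPOSITION 5: *Suppose that the game is homogeneous, high effort is risk-dominant by margin $\gamma$, and the shocks are regular. Then the following hold on any network and for any initial beliefs.*

*(a) If $\sigma_t\equiv\sigma$, then for all $t\ge4/(\kappa\sigma)$ and $u>0$,*
$$\Pr\Big\{\min_i\hat x_{it}<1-\sigma\Big[\frac{22(\log 2n)^{3/2}}{\kappa^2}+\frac u\kappa\Big]\Big\}\le e^{-u}.$$

*(b) If $\sigma_t$ is nonincreasing, $\sum\sigma_t^2<\infty$, and $\sum\sigma_t=\infty$, then every $\hat x_{it}$ converges to 1 with probability one.*

*If low effort is risk-dominant by margin $\gamma$, the same statements hold for $1-\hat x_{it}$.*

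PROOF: Let $q=\sqrt{2\log2n}>1$ and $T=\lceil4\kappa^{-2}\log2n\rceil$. Regular shocks have $M\ge(2\pi)^{-1/2}$. Hence $\kappa<1/6$ and $2\le T\le5\kappa^{-2}\log2n$.

Let $Z_t=1-\min_ix_{it}$. For a block $I=\{r+1,\dots,r+T\}$ with $r\ge0$, let
$$G=\min_iv_i^I,\qquad U=\sum_{s\in I}\sigma_s\max_i|\xi_{is}|.$$
These variables are independent of $Z_r$, and $|v_{is}|\le U$ throughout the block. Put $\ell=1-\max\{Z_r,U\}$. Then $x_r\ge \ell+v_r$. Also $\phi_i(\ell+v_s)\le1$, so that $f_i(\ell+v_s)\ge\ell+\phi_i(v_s)$. By induction, $x_s\ge\ell+v_s$ throughout the block. Therefore

$$Z_{r+T}\le\max\{Z_r,U\}-G,\qquad Z_s\le\max\{Z_r,U\}+U\quad(s\in I). \tag{14}$$

(a) Let $\theta=\kappa/\sigma$. By (13), $Ev_i^I\ge\kappa\sigma T$. By (12) and the choice of $T$,
$$Ee^{-\theta G}\le n\,e^{-\kappa^2T/2}\le\tfrac12e^{-\kappa^2T/4}.$$
Moreover $E\exp(q\max_i|\xi_{is}|)\le2ne^{q^2/2}=e^{q^2}$. Since $2\kappa<q$, Jensen's inequality gives $Ee^{2\theta U}\le e^{2\kappa qT}$. Because $U-G\le2U$, (14) implies

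$$Ee^{\theta Z_{r+T}}\le\tfrac12e^{-\kappa^2T/4}\,Ee^{\theta Z_r}+e^{2\kappa qT}. \tag{15}$$

Write $t=r+kT$ with $0\le r<T$. The $a_i$ and all best replies are nonnegative, so $Z_r\le1+\sigma\sum_{s=0}^r\max_i|\xi_{is}|$. Hence $Ee^{\theta Z_r}\le e^{\theta+2\kappa qT}$. Iterating (15),
$$Ee^{\theta Z_t}\le e^{2\kappa qT}\big(e^{\theta-\kappa^2kT/4}+2\big).$$
For $t\ge4/(\kappa\sigma)$, the term in parentheses is at most $e^{\kappa^2T/4}+2\le e^{\kappa^2T/2}$. Thus $Ee^{\theta Z_t}\le e^{3\kappa qT}$. Markov's inequality completes the proof, since $3qT\le22\kappa^{-2}(\log2n)^{3/2}$.

(b) Let $G_k$ and $U_k$ refer to the block with $r=kT$, and let $s_k=\sigma_{kT}$. By (12), (13), and the bound on expected maxima,
$$EG_k\ge\kappa Ts_{k+1}-s_k\sqrt{2T\log n}\ge\kappa T\big(s_{k+1}-s_k/\sqrt2\big).$$
Hence, for $l<m$,
$$\sum_{k=l}^{m-1}EG_k\ge\kappa T\Big[\big(1-1/\sqrt2\big)\sum_{k=l+1}^ms_k-s_l\Big].$$
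The $G_k$ are independent, and $EG_k^2\le EU_k^2=O(s_k^2)$. So, with probability one, $\sum_k(G_k-EG_k)$ converges and $U_k\to0$. Since $\sum s_k=\infty$ and $s_k\to0$, the sums $S_{lm}=\sum_{k=l}^{m-1}G_k$ then have two properties: $S_{lm}\to\infty$ as $m\to\infty$ for each $l$, and $\liminf_l\inf_{m>l}S_{lm}\ge0$. Iterating (14) gives
$$Z_{mT}\le\max\Big\{Z_0-S_{0m},\ \max_{l<m}(U_l-S_{lm})\Big\},$$
so $\limsup_mZ_{mT}\le0$. The second part of (14) extends this to all dates.

The final assertion follows because $1-x_t$ obeys (5) for the dual game, with shocks $-\xi_{it}$. *Q.E.D.*

For fixed $\kappa$, part (a) shows that suitably small shocks bring all players within $\varepsilon$ of the risk-dominant equilibrium, with high probability, in order $(\log n)^{3/2}/\varepsilon$ periods.

The condition $\sum\sigma_t=\infty$ in part (b) cannot be dropped. If all players start at $a$, then $|x_{it}-a|\le\sum_s\sigma_s\max_j|\xi_{js}|$. With normal shocks and summable scales, this bound is below any given positive number with positive probability.

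Median games with odd $d_i$ equal their duals. They behave quite differently under the same shocks.

PROPOSITION 6: *Suppose that the game is homogeneous and equals its dual, the shocks are regular, and $a_i=a$ for all $i$. Let $\Sigma=\sum_t\sigma_t^2$ and $0<\varepsilon\le\min\{a,1-a\}$. Then, on any network,*
$$\Pr\Big\{\sup_{i,t}|\hat x_{it}-a|>\varepsilon\Big\}\le\frac{9\sqrt{\Sigma\log2n}}{\varepsilon}.$$

PROOF: Let $Y_I=\max_i|v_i^I|$. By nonexpansiveness, $Y_{I\cup J}\le Y_I+Y_J$ for adjacent intervals $I$ and $J$. This permits a standard chaining argument.

Any finite nonempty interval $I$ can be written as $I^-\cup\{s\}\cup I^+$, in that order, with $\Sigma_{I^-}$ and $\Sigma_{I^+}$ at most $\Sigma_I/2$. Call $I^-\cup\{s\}$ its head. Split $\{0,\dots,t\}$ in this way, then split $I^-$ and $I^+$, and so on. At depth $l\ge0$ there are at most $2^l$ heads, each with $\Sigma_I\le2^{-l}\Sigma$. Every initial segment of $\{0,\dots,t\}$ is a concatenation of heads, at most one from each depth.

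Let $v$ be the free process with $r=-1$. By Proposition 4 and the bound on expected maxima,
$$E\max_{i,\,s\le t}|v_{is}|\le\sum_{l\ge0}\sqrt{2^{1-l}\,\Sigma\log(2^{l+1}n)}\le\sqrt{2\Sigma\log2n}\,\sum_{l\ge0}2^{-l/2}\sqrt{l+1}.$$
By the Cauchy–Schwarz inequality, the last sum is at most $(1-2^{-1/2})^{-3/2}<9/\sqrt2$. Let $t\to\infty$ and apply Markov's inequality. On the event $\sup_{i,s}|v_{is}|\le\varepsilon$ the bounds on effort never bind, so $\hat x_s=a+v_s$ for all $s$. *Q.E.D.*

## 6. PLAYERS WITH DIFFERENT COSTS

I now allow some players to favor high effort and others low. Consider the pairwise minimum game (3) on an *undirected* network. This means that $w_{ii}=0$ and $\pi_iw_{ij}=\pi_jw_{ji}$ for some positive probability vector $\pi$. On an unweighted graph, $w_{ij}=1/d_i$ and $\pi_i$ is proportional to $d_i$. The game has the concave weighted potential
$$\Phi(x)=\tfrac12\sum_{i,j}\pi_iw_{ij}\min\{x_i,x_j\}-\sum_i\pi_iC_i(x_i).$$

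Let $x^*$ maximize $\Phi$ on $[0,1]^n$, let $\|x\|=\sum_i\pi_i|x_i|$, and define
$$\omega(\varepsilon)=\max\{\|x-x^*\|:x\in[0,1]^n,\ \Phi(x)\ge\Phi(x^*)-\varepsilon\}.$$
This tends to zero with $\varepsilon$ whenever the maximizer is unique. In two leading cases it does so uniformly over networks. If every $C_i$ is strongly convex with modulus $\mu$, then $\omega(\varepsilon)\le\sqrt{2\varepsilon/\mu}$. If marginal cost is a common constant $c\ne1/2$, then $\omega(\varepsilon)\le\varepsilon/|c-1/2|$.

As long as marginal costs lie in $(0,1)$, every common effort level remains a strict equilibrium, so there is still a continuum to select from.

PROPOSITION 7: *Consider a pairwise minimum game on an undirected network. Suppose that $b_{it}\equiv\beta$, $\sigma_t\equiv\sigma$, and the shocks are regular and identically distributed. For each $\varepsilon\in(0,1)$ there is a number $K$, depending only on $\varepsilon$, $\beta$, and $M$, with the following property. If $\bar w\le1/K$, $\sigma\le1/K$, and $t\ge K/\sigma$, then for any initial beliefs,*
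$$E\|\hat x_t-x^*\|\le\varepsilon+2\omega(\varepsilon).$$

PROOF: The proof constructs a profile $h$ near $x^*$, shows that efforts soon rise almost to $h$, and then repeats the argument from above.

Let $z_{it}=\sum_{s\le t}(1-\beta)^{t-s}\xi_{is}$. Then $x_{it}=p_{it}+\sigma z_{it}$, where $p_{i0}=a_i$ and
$$p_{i,t+1}=(1-\beta)p_{it}+\beta y_{it}\in[0,1].$$
Let $z$ have the limiting distribution of $z_{it}$. It is symmetric, with density at most $M$. Both $E|z|$ and $E|z_{it}|$ are at most $1/\beta$, and the two variables can be coupled so that $E|z-z_{it}|\le(1-\beta)^{t+1}/\beta$.

*Step 1: The comparison profile.* Put $\gamma=\varepsilon/2$, and let $h\in[0,1]^n$ maximize
$$\tfrac12\sum_{i,j}\pi_iw_{ij}\,E\min\{h_i,h_j+\sigma z\}-\sum_i\pi_i\big[C_i(h_i)+\gamma h_i\big].$$
The first term is within $\sigma/(2\beta)$ of the corresponding term of $\Phi$. Thus $\Phi(h)\ge\Phi(x^*)-\gamma-\sigma/\beta$, and $\|h-x^*\|\le\omega(\varepsilon)$ for large $K$.

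Write $c_i=C_i'(h_i)$ and $r_{ij}=(h_j-h_i)/\sigma$. Because $z$ is symmetric and the network is undirected, the first-order condition for $h_i$ reads

$$\sum_jw_{ij}\Pr\{r_{ij}+z>0\}\ge c_i+\gamma\qquad\text{whenever }h_i>0. \tag{16}$$

*Step 2: A one-period bound.* Let $\eta_0=\gamma/(8M)$, and define $\nu>0$ by $(4/\gamma)e^{-\nu\eta_0}=1/4$. Put $\lambda=\nu/\sigma$ and $V_{it}=\exp\{\lambda(h_i-p_{it})\}$.

Suppose that $y_{it}<h_i$. By (2) and the convexity of $C_i$, we have $w_i\{j:x_{jt}>y_{it}\}\le c_i$. Let $\eta$ be any number such that

$$w_i\{j:r_{ij}+z_{jt}>\eta\}\ge c_i+\gamma/4. \tag{17}$$

Then neighbors of total weight at least $\gamma/4$ satisfy both $r_{ij}+z_{jt}>\eta$ and $x_{jt}\le y_{it}$. For each of them, $h_i-y_{it}\le h_i-x_{jt}\le h_j-p_{jt}-\sigma\eta$. Hence

$$e^{\lambda(h_i-y_{it})}\le\frac4\gamma e^{-\nu\eta}\sum_jw_{ij}V_{jt}. \tag{18}$$

Two values of $\eta$ will be used. Let $\chi$ equal 0 below $\eta_0$, equal 1 above $2\eta_0$, and be linear in between. Define
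$$A_{it}=\sum_jw_{ij}\chi(r_{ij}+z_{jt})-c_i-\gamma/4,\qquad R_{it}=\sum_jw_{ij}|z_{jt}|.$$
If $A_{it}\ge0$, then $\eta=\eta_0$ satisfies (17).

In every case, $\eta=-(4/\gamma)(1/\beta+R_{it})$ satisfies (17). Indeed, $\Pr\{z>4/(\beta\gamma)\}\le\gamma/4$, so (16) gives $w_i\{j:r_{ij}>-4/(\beta\gamma)\}\ge c_i+3\gamma/4$. By Markov's inequality, $w_i\{j:z_{jt}<-4R_{it}/\gamma\}\le\gamma/4$. These two bounds imply (17).

Next, $E\chi(r+z)\ge\Pr\{r+z>0\}-\gamma/4$ for every $r$, by the bound on the density. Choose $t_0$ so that $(1-\beta)^{t_0+1}/(\beta\eta_0)\le\gamma/4$. Then (16) and the coupling give $EA_{it}\ge\gamma/4$ whenever $t\ge t_0$ and $h_i>0$. For such $t$ and $i$, define
$$L_{it}=\log\frac4\gamma+\frac{4\nu}\gamma\Big(\frac1\beta+R_{it}\Big)-\theta A_{it},\qquad\text{where }\ \theta=\frac4\gamma\Big(\log\frac{32}\gamma+\frac{8\nu}{\beta\gamma}\Big).$$
The choice of $\theta$ ensures that $EL_{it}\le-\log8$.

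Let $\Theta_{it}=1/4+e^{L_{it}}$ if $h_i>0$, and $\Theta_{it}=1/4$ if $h_i=0$. Apply (18) with the first value of $\eta$ when $A_{it}\ge0$, and with the second otherwise. Allowing also for the case $y_{it}\ge h_i$, this yields

$$e^{\lambda(h_i-y_{it})}\le1+\Theta_{it}\sum_jw_{ij}V_{jt}\qquad(t\ge t_0). \tag{19}$$

*Step 3: Products along a path.* Take distinct dates $t_1,\dots,t_m\ge t_0$ and any players $i_1,\dots,i_m$ with $h_{i_l}>0$. Let $\Lambda=4\nu/\gamma+\theta/\eta_0$. The sum $\sum_lL_{i_lt_l}$ is Lipschitz in the shock $\xi_{js}$, with constant
$$\Lambda\sum_{l:\,t_l\ge s}w_{i_lj}(1-\beta)^{t_l-s}.$$
The dates are distinct. By the Cauchy–Schwarz inequality, the square of this constant is therefore at most
$$\frac{\Lambda^2}\beta\sum_{l:\,t_l\ge s}w_{i_lj}^2(1-\beta)^{t_l-s}.$$
Summing over $s$ and $j$ gives at most $m\Lambda^2\bar w/\beta^2$. If $K\ge\Lambda^2/\beta^2$, then (6) implies
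$$E\exp\Big(\sum_lL_{i_lt_l}\Big)\le8^{-m}e^{m/2}\le4^{-m}.$$
Expanding the product and applying this bound to each subset of the dates gives, for any players,

$$E\prod_{l=1}^m\Theta_{i_lt_l}\le2^{-m}. \tag{20}$$

*Step 4: Iteration.* By convexity and (19), $V_{t+1}\le Q_tV_t+\beta\mathbf 1$, where $Q_t$ is the matrix with entries $(1-\beta)1\{i=j\}+\beta\Theta_{it}w_{ij}$. Expand a product of $m$ consecutive matrices $Q_t$ over paths. The $w_{ij}$ are nonrandom and have unit row sums, so by (20) each row sum of the product has expectation at most $(1-\beta/2)^m$. Since $V_{it_0}\le e^\lambda$,
$$EV_{it}\le e^{\lambda}(1-\beta/2)^{t-t_0}+2\le3\qquad\text{for }t\ge t_0+\frac{2\nu}{\beta\sigma}.$$
For such $t$ and large $K$,
$$E(h_i-\hat x_{it})^+\le E(h_i-p_{it})^++\sigma E|z_{it}|\le\sigma\Big(\frac3\nu+\frac1\beta\Big)\le\frac\varepsilon2.$$

*Step 5: The upper bound.* Define $h'$ as in Step 1, with $-\gamma$ in place of $\gamma$, and let $c_i'=C_i'(h_i')$. Again $\|h'-x^*\|\le\omega(\varepsilon)$. Whenever $h'_i<1$, the first-order condition is
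$$\sum_jw_{ij}\Pr\{h_j'+\sigma z<h_i'\}\ge1-c_i'+\gamma.$$
Moreover, $y_{it}>h_i'$ implies $w_i\{j:x_{jt}<y_{it}\}\le1-c_i'$. These are the two properties used in Step 2, with the order of efforts reversed. Steps 2–4 therefore give $E(\hat x_{it}-h_i')^+\le\varepsilon/2$. Finally,
$$|\hat x_{it}-x_i^*|\le(h_i-\hat x_{it})^++(\hat x_{it}-h_i')^++|h_i-x_i^*|+|h_i'-x_i^*|.$$
Averaging with weights $\pi_i$ completes the proof. *Q.E.D.*

Players who merely adjust toward their latest best replies thus reach the outcome that potential maximization predicts, for every regular shock distribution. Some restriction on $\bar w$ is unavoidable: a player with a single neighbor copies that neighbor at every marginal cost in $(0,1)$.

Steps 2–4 use undirectedness only through (16). If all marginal costs are at most $1/2-\gamma$, then (16) holds at $h=(1,\dots,1)$ on any directed network. For small $\bar w$, each player's expected shortfall from full effort is then of order $\sigma$ after order $1/\sigma$ periods, with no dependence on $n$.

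## 7. DISCRETE EFFORT CHOICE

Suppose now that the game is homogeneous and effort is confined to the grid $\{0,\delta,2\delta,\dots,1\}$. As in Crawford (1995, Section 5), beliefs follow (5) and $\hat x_{it}$ is the grid point nearest to $x_{it}$, with ties rounded up. The best reply is $y_{it}=\phi_i(\hat x_t)$. The next result locates, up to a constant factor, the grid size at which rapid selection can give way to selection by rare events.

PROPOSITION 8: *Consider homogeneous games with $\sigma_t\equiv\sigma$.*

*(a) Suppose that $\delta\le\kappa\sigma$. Then, under their respective hypotheses, (10) holds with $4M$ in place of $2M$, and Proposition 5(a) holds with $\kappa/2$ in place of $\kappa$.*

*(b) Let every player's best reply be the $k$th smallest of all $n$ efforts, with margin $\gamma=(2k-n-1)/n>0$. Let $\beta=1$, and let the shocks be uniform on $[-1/2,1/2]$, so that $\kappa=\gamma/16$. If $\delta\ge2\gamma\sigma$ and all players start at the same grid point $a$, then*
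$$\Pr\{y_{is}\ne a\text{ for some }s\le t\}\le2(t+1)\,e^{-n\gamma^2/2}.$$

PROOF: (a) Rounding is nondecreasing, so it commutes with maxima and minima. Hence $y_{it}$ is the rounded value of $f_i(x_t)$. Rounding cannot create a lead for $\Gamma'$, and it increases an existing lead by at most $\delta$. Thus (7) holds with an additional factor $e^{\lambda\delta}$. With $\lambda=4M/(\gamma\sigma)$, the coefficient in (7) is at most $e^{1/4}/4<1/2$. The proof of Proposition 2 then gives the first claim.

In the proof of Proposition 5, rounding lowers a best reply by at most $\delta/2$. The induction therefore gives $x_s\ge\ell+v_s-(s-r)\delta/2$, and the first part of (14) holds with $G-T\delta/2$ in place of $G$. This is a minimum of variables with means at least $\kappa'\sigma T$, where $\kappa'=\kappa/2$. Define $T$ and $\theta$ using $\kappa'$. Then (15) holds for $\kappa'$, with its last term multiplied by $e^{\kappa'^2T}$. Since $3\kappa'/2\le q$, the bound $Ee^{\theta Z_t}\le e^{3\kappa'qT}$ follows as before.

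(b) The statistic leaves $a$ only at a date when the $k$th smallest shock is at least $\gamma$ in absolute value. This is impossible if $\gamma\ge1/2$. Otherwise it requires that more than $n(1-\gamma)/2$ of the shocks fall in one of two intervals, each of probability $1/2-\gamma$. By Hoeffding's inequality, each of these two events has probability at most $e^{-n\gamma^2/2}$. Summing over dates completes the proof. *Q.E.D.*

## 8. CONCLUSION

The drift that Crawford identified in a single group does not depend on identical players or a common summary statistic. With divisible effort, independent shocks allow a uniform margin in incentives to overcome any initial beliefs, at a rate that is bounded below over all networks. Exponential waiting times can reappear when the distance between adjacent efforts is large relative to the margin times the dispersion of beliefs.

The constants obtained here are too large to be useful for the seven-level games of the experiments, and three questions remain open. I do not know the best dependence on $n$ in Proposition 5. When players have few neighbors and lean in different directions, Proposition 2 still orders outcomes across games, but the selected outcome is not identified. Finally, the proofs require shocks whose distribution does not depend on past play, and adjustments that do not overshoot the best reply before the shock is added. Relaxing these assumptions would bring the theory closer to the specification that has been estimated from experimental data.
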